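\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Which Equilibria of Varian's Model of Sales Survive\\ Horizontal Product Differentiation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $n\ge3$ identical firms, Varian's model of sales has a continuum of equilibria. We give the informed consumers idiosyncratic tastes and ask which equilibria remain as limits when the scale of these tastes vanishes. The market is covered, and prices are capped by the captive consumers' reservation value. Given a consumer's type, her tastes are independent and identically distributed across firms. They have a density, finite variance and unbounded differences. We show that the continuum collapses. In every limit, some $k\ge2$ firms play Varian's symmetric $k$-firm equilibrium and the others never hold a sale. Only the former earn more than their captive profit to first order in the scale of tastes. Conversely, all $n-1$ such equilibria are limits if informed consumers are sufficiently numerous. Under logit demand it suffices that half of the consumers are informed, and under exponential mismatch costs no condition is needed. Some condition is needed in general: in a three-firm example with few informed consumers, only the symmetric equilibrium is a limit.
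\end{abstract}

\newpage
\section{Introduction}
Varian (1980) explained sales as mixed strategies of firms that serve both captive and informed consumers. Applications usually work with his symmetric equilibrium. Baye, Kovenock and de Vries (1992) showed, however, that with three or more firms it is one of a continuum. Two firms randomize over the whole range of prices. Each other firm has an arbitrary cutoff, randomizes below it, and puts its remaining probability on the reservation price. The model therefore leaves open how often such a firm holds a sale. Any frequency between zero and one is consistent with equilibrium.

These conclusions concern identical products. Nakagawa (2017) asked whether Varian's implications are retained under horizontal differentiation, in particular the implication that competition exhausts the profit from informed consumers. His model has two firms, and all of his informed consumers have the same ideal point. We take up the question for any number $n\ge3$ of firms, with informed consumers who disagree about which product is best. As in Perloff and Salop (1985), a consumer bears a random mismatch cost $\tau\eps_i$ at firm $i$. An equilibrium of Varian's model \emph{survives} if it is a limit of equilibria as $\tau\to0$.

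We keep Varian's unit demand and price cap. We assume that the $\eps_i$ are independent and identically distributed given the consumer's type, and that they have a density, finite variance and unbounded differences. Logit and probit demand are examples. There are three main results.

First, at most $n-1$ equilibria survive, up to the names of the firms (Proposition~\ref{necessity}). In each, $k\ge2$ firms use the symmetric strategy of the $k$-firm model, and the others always charge the reservation price. No equilibrium survives in which some firm holds a sale with probability strictly between zero and one. The two groups also earn different profits. The firms that hold sales earn their captive profit plus a rent of exact order $\tau$, while the rent of the others is $o(\tau)$. The result covers all equilibria of the differentiated game, symmetric or not.

Second, all $n-1$ candidates survive if informed consumers are sufficiently numerous (Proposition~\ref{sufficiency}). In that case the set of surviving equilibria is determined exactly, and it is the same for different taste distributions. Under logit demand it is enough that half of the consumers are informed. Under exponential mismatch costs the conclusion holds for all parameter values.

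Third, the qualification in the second result cannot be dropped in general. With three firms, exponential match values and few informed consumers, only the symmetric equilibrium survives (Proposition~\ref{unique}).

The first result comes from comparing the two ends of the price distribution. Near the reservation price, a firm earns a rent if its rivals are often expensive too. A firm that keeps an atom there helps its rivals more than they help it, so it earns less than they do. Near the lowest price, two firms can both go on competing only if their profits agree up to $o(\tau)$. A firm with an interior cutoff would have to meet both conditions. The difficulty is that the equilibria for $\tau>0$ have no general closed form, and may consist of many atoms. We therefore work only with the best-response inequalities.

Section 2 presents the model. Section 3 gives estimates for all equilibria of the price game. Section 4 lets differentiation vanish, and Section 5 concludes. The longer proofs are in the appendices.

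\subsection{Literature}
Two earlier arguments select from the continuum. Baye et al.\ (1992) let the uninformed consumers choose a store, and obtained the symmetric equilibrium. Johnen and Ronayne (2021) showed that the symmetric equilibrium is unique as soon as some consumers compare exactly two firms. Both keep the product homogeneous, as do the general treatments of Shelegia and Wilson (2021) and Armstrong and Vickers (2022). We find that differentiation also removes the continuum, but that it can preserve asymmetric equilibria.

Sinitsyn (2008, 2009) added heterogeneous tastes to models of sales and gave conditions under which mixed equilibria have finite support. In Nakagawa (2017), differentiation is chosen by the firms, as in d'Aspremont et al.\ (1979). In our model it is exogenous.

Varian's model is closely related to the all-pay auction, which has the same continuum of equilibria (Baye et al.\ 1996). Che and Gale (2000) and Ewerhart (2017) studied the robustness of that auction to small noise. The closest work is Ewerhart and Sun (2024), on the $n$-player contest with logit noise. They found a variety of equilibria for small noise, and showed that in the limit these share important properties with equilibria of the all-pay auction. To our knowledge, the exclusion of interior cutoffs is new, and it also applies to their contest when valuations are equal (Remark~\ref{contest}). One of our steps lets two firms try each other's strategies. This device comes from constant-sum games and is familiar from uniqueness proofs for two-player contests, such as that of Ewerhart and Sun (2018).

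\section{The Model}
There are $n\ge3$ firms with zero costs. Each has a mass $m>0$ of captive consumers with reservation value $1$. The firms simultaneously choose prices in $[0,1]$. There is also a mass $x>0$ of informed consumers. Each of them buys one unit from the firm that minimizes $p_i+\tau\eps_i$, where $\tau>0$. We maintain three assumptions.
\begin{itemize}
\item[(A1)] Given a consumer's type $\omega$, the variables $\eps_1,\dots,\eps_n$ are independent with a common density $f_\omega$.
\item[(A2)] $\E\eps_1^2<\infty$.
\item[(A3)] The difference $\theta=\eps_1-\eps_2$ satisfies $\Pr(\theta>K)>0$ for every $K$.
\end{itemize}
There may be a single type. Several types allow consumers to differ, for example, in how much they care about variety.

The variable $\theta$ has a symmetric density, and we denote its distribution function by $H$. Let $\Theta=\max_i\eps_i-\min_i\eps_i$ and $\kappa=\Pr(\Theta<1)/2$. Then $\E\Theta^2<\infty$ and $\kappa>0$.

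In a mixed strategy profile, firm $i$ draws a price $P_i$ from $F_i$, independently of tastes and other prices. We use $F_i$ for both the measure and its distribution function. Let $P_{-i}=\min_{j\ne i}P_j$. At price $p$, firm $i$ serves the share
\[
q_i(p)=\Pr(p+\tau\eps_i<P_j+\tau\eps_j\ \text{for all }j\ne i)
\]
of the informed consumers, and earns $p(m+xq_i(p))$. The function $q_i$ is continuous and nonincreasing.

A firm can secure $m$ by charging $1$. We write its equilibrium profit as $m+\rho_i$ and call $\rho_i\in[0,x]$ its \emph{rent}. Put
\[
p_0=\frac{m}{m+x},\qquad V(p)=\frac{m(1-p)}{xp},\qquad V_i(p)=V(p)+\frac{\rho_i}{xp}.
\]
Then $V(p_0)=1$ and $V(1)=0$. In an equilibrium all supports lie in $[p_0,1]$, and
\begin{equation}\label{eq}
q_i\le V_i\ \text{ on }(0,1],\qquad q_i=V_i\ \text{ on the support of }F_i.
\end{equation}

For $2\le k\le n$, a \emph{$k$-firm equilibrium} is a profile in which $k$ firms use
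\[
G_k(p)=1-V(p)^{1/(k-1)},\qquad p_0\le p\le1,
\]
and the others charge $1$. These are equilibria of Varian's model, and $k=n$ gives the symmetric one. A profile \emph{survives} if it is the weak limit of equilibria along some sequence $\tau\to0$.

\section{Price Game}
The lemmas of this section hold for every equilibrium once $\tau$ is small enough. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$, $m$, $x$, the taste distribution, and the number $y$ where it appears. The same is true of the required smallness of $\tau$.

The first lemma uses only the optimality of firm $i$.

\begin{lem}\label{own}
Let $p$ be a support point of $F_i$ and let $t\ge0$. Then
\begin{align}
\kappa\Pr(p-t\le P_{-i}\le p)&\le V_i(p-t-\tau)-V_i(p)\quad\text{if }t+\tau<p,\label{under}\\
\Pr(p-t\le P_{-i}\le p)&\le C(t+\tau),\label{underC}\\
V_i(p)-\Pr(P_{-i}>p)&\le\Pr(p-\tau\Theta\le P_{-i}\le p)\le C\tau.\label{above}
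\end{align}
Moreover, for every $z\in(0,1]$,
\begin{equation}\label{crude}
\Pr(P_{-i}\ge z)\le nV_i(z).
\end{equation}
\end{lem}
\begin{proof}
Fix the rivals' prices with $p-t\le P_{-i}\le p$, and let $j$ be a cheapest rival. With probability $\kappa$ we have $\eps_j<\eps_i$ and $\Theta<1$. Firm $i$ loses such a consumer at $p$ and wins her at $p-t-\tau$. Together with \eqref{eq}, this gives \eqref{under}. Inequality \eqref{underC} follows if $t+\tau\le p_0/2$, and is trivial otherwise.

Firm $i$ wins at $p$ only if $P_{-i}\ge p-\tau\Theta$. Conditioning on $\Theta$ and using \eqref{underC} gives \eqref{above}. Finally, it wins at $z$ if $P_{-i}\ge z$ and $\eps_i$ is the smallest mismatch. This gives \eqref{crude}.
\end{proof}

Next, prices do not cluster away from the reservation price.

\begin{lem}\label{mass}
Let $y<1$. Then $F_i([p-t,p])\le C(t+\tau)$ for all $i$, $p\le y$ and $t\ge0$.
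\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

We now compare two firms $i\ne j$ at the same price $p$. Let $W$ be the event that $p+\tau\eps_i<P_l+\tau\eps_l$ for all $l\ne i,j$. Since $\eps_i$ and $\eps_j$ can be exchanged,
\begin{equation}\label{exchange}
\begin{aligned}
q_i(p)&=\Pr\bigl(W,\ P_j>p+\tau(\eps_i-\eps_j)\bigr),\\
q_j(p)&=\Pr\bigl(W,\ P_i>p+\tau(\eps_i-\eps_j)\bigr).
\end{aligned}
\end{equation}
The exchange maps $W\cap\{\eps_j<\eps_i\}$ into $W\cap\{\eps_i<\eps_j\}$. Hence $q_i(p)\ge\Pr(W)\Pr(P_j\ge p)/2$. Also $\Pr(\tau\Theta>\tau^{1/3})\le C\tau^{4/3}$. Thus, for any strategy profile with $\Pr(P_j\ge p)>0$,
\begin{equation}\label{ratio}
q_j(p)\le\frac{2\Pr(P_i\ge p-\tau^{1/3})}{\Pr(P_j\ge p)}\,q_i(p)+C\tau^{4/3}.
\end{equation}

\begin{lem}\label{compare}
Let $y<1$, and suppose that $F_i$ has a support point $p\le y$. Then, for every $j$,
\begin{itemize}
\item[(a)] $\rho_i\le\rho_j+C\tau$;
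\item[(b)] $F_j(z)\le F_i(z)+C\tau$ for all $z\le p$.
\end{itemize}
\end{lem}
\begin{proof}
Apply Lemma~\ref{mass} with $(1+y)/2$ in place of $y$. With (A2), it gives $\E|F_l(z+\tau\theta)-F_l(z)|\le C\tau$ for all $l$ and $z\le y$. At a support point $p'\le y$ of $F_i$, \eqref{eq} and \eqref{exchange} therefore give
\begin{equation}\label{difference}
\frac{\rho_i-\rho_j}{xp'}\le q_i(p')-q_j(p')\le\Pr(W)\bigl(F_i(p')-F_j(p')\bigr)+C\tau.
\end{equation}
Here $\Pr(W)\ge q_i(p')\ge V(y)>0$. At the lowest support point, $F_i(p')\le C\tau$ by Lemma~\ref{mass}. This proves (a).

Part (b) is trivial if $F_j(z)=0$. Otherwise (a) applies to both firms, so $|\rho_i-\rho_j|\le C\tau$. Let $p'$ be the first support point of $F_i$ in $[z,p]$. By \eqref{difference}, $F_j(z)\le F_j(p')\le F_i(p')+C\tau$. By Lemma~\ref{mass}, $F_i(p')\le F_i(z)+C\tau$.
\end{proof}

Finally, differentiation always leaves a rent to some firm.

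\begin{lem}\label{rent}
$\max_i\rho_i\ge c\tau$.
\end{lem}
\begin{proof}
We may suppose that all rents are at most $\tau$. Then \eqref{crude} gives
\begin{equation}\label{topmass}
\Pr(P_{-i}\ge z)\le C(1-z+\tau)\qquad\text{for all $i$ and }z\le1.
\end{equation}
In particular, some firm has a support point at or below $1-\tau$. Let $p$ be the highest such point over all firms, and let it belong to firm $i$. Then $\Pr(P_{-i}>p)=\Pr(P_{-i}>1-\tau)\le C\tau$. By \eqref{above}, $V_i(p)\le C\tau$, and so
\begin{equation}\label{neartop}
1-C\tau\le p\le1-\tau.
\end{equation}
It follows from \eqref{topmass} that, for any $K>0$,
\[
c\tau\le V(p)\le q_i(p)\le\Pr(P_{-i}\ge p-K\tau)+C\tau\,\E\bigl[(1+\Theta)\mathbf 1_{\{\Theta>K\}}\bigr].
\]
Taking $K$ large, we find a constant $K'$ with $\Pr(P_{-i}\ge1-K'\tau)\ge c\tau/2$. Hence
\[
V_i(1)\ge q_i(1)\ge\frac{c\tau}{2}\Pr(\eps_j-\eps_i>K'\ \text{for all }j\ne i)\ge\frac{c\tau}{2}\Pr(\theta>K')^{n-1}.
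\]
The last step is Jensen's inequality, after conditioning on $(\omega,\eps_i)$. Since $V_i(1)=\rho_i/x$, (A3) completes the proof.
\end{proof}

\section{Vanishing Differentiation}

\paragraph{The Lowest Prices}
Magnifying a neighborhood of $p_0$ by the factor $1/\tau$ will lead to the following system. There are real numbers $a_i$ and nonnegative measures $\mu_i$ on $[0,\infty)$, for $i=1,\dots,n$. For $u\in\mathbb R$, put $M_i(u)=\mu_i((-\infty,u])$ and
\[
\Phi_i(u)=\E M_i(u+\theta)=\int H(u-v)\,d\mu_i(v),\qquad
w_i(u)=a_i-u+\sum_{j\ne i}\Phi_j(u).
\]
Let $A$ be the set of $i$ for which $\max_jM_j-M_i$ is bounded. The conditions are:
\begin{itemize}
\item[(L1)] $\mu_i([u,u+1])$ is bounded in $u$;
\item[(L2)] $w_i\ge0$, and $w_i=0$ on the support of $\mu_i$;
\item[(L3)] if $i\notin A$, then $\mu_i$ has bounded support.
\end{itemize}
Here $a_i$ is a rescaled rent, and $w_i(u)$ is the loss from charging the rescaled price $u$.

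\begin{lem}\label{layer}
Under (L1)--(L3), $w_i$ is integrable on $[0,\infty)$ for every $i\in A$, and $a_i=a_j$ for all $i,j\in A$.
\end{lem}
\begin{proof}
See Appendix B.
\end{proof}

\paragraph{The Collapse of the Continuum}
We can now prove the first main result.

\begin{prop}\label{necessity}
Assume (A1)--(A3). Every surviving profile is a $k$-firm equilibrium for some $2\le k\le n$. Along any sequence of equilibria converging to it as $\tau\to0$:
\begin{itemize}
\item[(a)] the rents of the $k$ firms that hold sales eventually lie in $[c\tau,C\tau]$, and they differ from one another by $o(\tau)$;
\item[(b)] every other firm $j$ has $\rho_j=o(\tau)$, and $(1-P_j)/\tau\to0$ in probability.
\end{itemize}
\end{prop}
\begin{proof}
Let $F_i\to F_i^0$. Call firm $i$ \emph{active} if $F_i^0$ is not the point mass at $1$. It suffices to prove the assertions along a further subsequence of any subsequence, so we pass to subsequences freely.

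\emph{Step 1: active firms have rent $O(\tau)$, and one of them has no atom at $1$.}
Let firm $l$ own the highest point of all supports. By \eqref{above}, $\rho_l\le C\tau$. By Lemma~\ref{compare}(a), every active firm has rent $O(\tau)$. By \eqref{crude}, $\prod_{j\ne l}F_j^0(\{1\})\le nV(z)$ for every $z\in(0,1)$. Letting $z\to1$, we find a firm $i$ with $F_i^0(\{1\})=0$.

\emph{Step 2: a firm $j$ with $F_j^0(\{1\})>0$ has rent $o(\tau)$.}
Fix $0<\alpha<F_j^0(\{1\})$. Let $p=p(\tau)$ be the largest price with $\Pr(P_j\ge p)\ge\alpha$. This is a support point of $F_j$, and $p\to1$. For the firm $i$ of Step 1, $\Pr(P_i\ge p-\tau^{1/3})\to0$. By \eqref{eq} and \eqref{ratio},
\[
V(p)+\frac{\rho_j}{xp}=q_j(p)\le o(1)V_i(p)+o(\tau)=o(1)V(p)+o(\tau).
\]
Thus $\rho_j=o(\tau)$ and $1-p=o(\tau)$. For a firm that is not active, $\alpha$ can be arbitrarily close to $1$. Hence such a firm satisfies (b).

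\emph{Step 3: the rents of active firms differ by $o(\tau)$.}
By Steps 1 and 2, all rents are $O(\tau)$. Put $\gamma=-V'(p_0)=(m+x)/(xp_0)$ and, along a subsequence,
\[
a_i=\lim\frac{\rho_i}{(m+x)\tau},\qquad M_i^\tau(u)=\frac{F_i(p_0+\tau u)}{\gamma\tau}.
\]
Lemma~\ref{mass} gives $M_i^\tau(u)\le C(1+|u|)$ for all $u$. It also shows that, along a subsequence, the measures $dM_i^\tau$ converge vaguely to measures $\mu_i$ satisfying (L1).

Rival $j$ beats firm $i$'s price $p_0+\tau u$ with probability $\gamma\tau\E M_j^\tau(u+\theta)$. Given tastes, these events are independent across rivals. Any two of them therefore occur together with probability at most $C\tau^2\E(1+|u|+\Theta)^2$. By inclusion--exclusion and dominated convergence,
\[
\frac{1-q_i(p_0+\tau u)}{\gamma\tau}\to\sum_{j\ne i}\Phi_j(u).
\]
The convergence is locally uniform, since the functions are monotone and the limit is continuous. Also $V_i(p_0+\tau u)=1+\gamma\tau(a_i-u)+o(\tau)$, locally uniformly. Every support point of $\mu_i$ is a limit of rescaled support points of $F_i$. Hence \eqref{eq} gives (L2).

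If $i$ is active, or if $\mu_i$ has unbounded support, Lemma~\ref{compare}(b) shows that each $M_j-M_i$ is bounded above on $\mathbb R$. Thus (L3) holds and all active firms belong to $A$. By Lemma~\ref{layer}, they have the same $a_i$.

\emph{Step 4: the limit.}
By Lemma~\ref{rent} and Step 2, some active firm has rent at least $c\tau$. By Step 3, every active firm eventually has rent at least $c\tau/2$. By Step 2 again, no active firm has an atom at $1$ in the limit. With Lemma~\ref{mass}, it follows that their limit distributions are continuous.

By Lemma~\ref{compare}(b), the limit distribution functions of two active firms agree below the smaller of their highest support points. By continuity both equal $1$ there, so they agree everywhere. Let $k$ be the number of active firms and $F$ their common limit. Passing to the limit in \eqref{eq}, we obtain
\begin{equation}\label{limit}
(1-F)^{k-1}\le V\ \text{ on }(0,1),\quad\text{with equality at support points below }1.
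\end{equation}
If $k=1$, the left-hand side is $1$. Then $V=1$ on the support of an atomless distribution, which is impossible. So $k\ge2$.

For $p\in(p_0,1)$, \eqref{limit} gives $F(p)>0$. Let $p'$ be the last support point at or below $p$. Then $V(p')=(1-F(p))^{k-1}\le V(p)$, so $p'=p$. Hence $F=G_k$. The upper bound in (a) now follows from Step 1, using Lemma~\ref{compare}(a) with $y=(1+p_0)/2$.
\end{proof}

\begin{remark}\label{contest}
Payoffs entered the proof only through \eqref{eq} and the following facts. We have $V_i=V+\rho_iB$ with bounded $\rho_i\ge0$, the functions $V$ and $B>0$ are smooth on $(0,1]$, $V'\le-c$, $B'\le0$, $V(p_0)=1$ and $V(1)=0$. Consider an all-pay contest for a prize of common value $v\in(0,1)$. Player $i$ pays a bid $1-p_i$, and the highest value of $1-p_i-\tau\eps_i$ wins. The same facts hold with $V(p)=(1-p)/v$, $B=1/v$ and $p_0=1-v$. Hence, under (A1)--(A3), in every limit of equilibria some $k\ge2$ players use the symmetric equilibrium of the $k$-player all-pay auction, and the others bid zero.
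\end{remark}

\paragraph{Equilibria That Survive}
We turn to the converse. Let $\lambda=1+x/m$.

\begin{prop}\label{sufficiency}
Assume (A1)--(A3). The symmetric equilibrium survives. For $2\le k<n$, a $k$-firm equilibrium survives in each of the following cases:
\begin{itemize}
\item[(a)] the $\eps_i$ are independent standard exponential variables;
\item[(b)] the $-\eps_i$ are independent standard Gumbel variables (logit demand), and $\lambda>2\log_2(k+1)$;
\item[(c)] $\lambda>\lambda^*$, where $\lambda^*<\infty$ depends only on $n$ and the taste distribution.
\end{itemize}
In all these cases, the approximating equilibria exist for every small $\tau$.
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

A firm outside the group of $k$ would like to share its rent. If it cuts its price, however, it faces $k$ discounting rivals, while a member faces only $k-1$. With identical products this disadvantage disappears at the lowest price, which wins every informed consumer. With differentiated products it costs an amount of order $(m+x)\tau$ even there. The rent is of order $m\tau$, so the ratio $\lambda$ governs the comparison.

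\begin{remark}
If at least half of all consumers are informed, then $\lambda\ge n+1>2\log_2n$. Under logit demand, the surviving profiles are then exactly the $k$-firm equilibria with $2\le k\le n$. Under exponential mismatch costs, this is true for all $m$ and $x$.
\end{remark}

\paragraph{A Case of Unique Selection}
Reversing the sign of the tastes in case (a) leaves the distribution of $\theta$ unchanged. It would make no difference in a duopoly. With three firms it can change the set of surviving equilibria.

\begin{prop}\label{unique}
Let $n=3$, let the match values $-\eps_i$ be independent standard exponential variables, and let $x\le m/8$. Then only the symmetric equilibrium survives.
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

\section{Conclusions and Remarks}
In Varian's model, all firms earn their captive profit in every equilibrium. This indifference supports arbitrary frequencies of sales. Small horizontal differentiation satisfying (A1)--(A3) breaks it. In the limit, a firm either always prices below the reservation value or never does, and for small $\tau$ firms of the first kind earn strictly more. Thus the loss of all profit from informed consumers, which Nakagawa (2017) emphasized, holds to first order only for firms that hold no sales.

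The results concern limits, and we have not counted the equilibria at a fixed $\tau>0$. Bounded tastes are not covered, although the proof of Proposition~\ref{necessity} uses (A3) only in Lemma~\ref{rent}. The thresholds in Propositions~\ref{sufficiency} and~\ref{unique} are sufficient conditions, and we do not claim that they are sharp. For a general taste distribution and few informed consumers, it remains open which values $k<n$ occur.

\appendix
\section{Local bound on price distributions}
\begin{proof}[Proof of Lemma~\ref{mass}]
Fix $y<y'<y''<1$. We first treat a support point $p'\le y''$ of a rival $l\ne i$. By \eqref{above}, all firms other than $i$ and $l$ charge more than $p'$ with probability at least $V(y'')-C\tau\ge c$. Independence and \eqref{underC}, applied to firm $l$, give
\begin{equation}\label{atrival}
F_i([p'-t,p'])\le C(t+\tau).
\end{equation}
It remains to show that each support point has a rival's support point not far above it.

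Let $p\le y'$ be a support point of $F_i$. By \eqref{above}, some rival has a support point in $[p,1]$. Write the first such point as $p+\tau d$, where $d=d(i,p)$. By \eqref{eq},
\[
q_i(p)-q_i(p+\tau d/2)\ge V_i(p)-V_i(p+\tau d/2)\ge c\tau d.
\]
A consumer is lost by this price increase only if $p-\tau\Theta\le P_{-i}\le p+\tau d/2+\tau\Theta$. If also $P_{-i}>p$, then $P_{-i}\ge p+\tau d$, which forces $\Theta\ge d/2$. Using \eqref{above}, we obtain
\begin{equation}\label{gap}
d\le C+C\tau^{-1}\Pr\bigl(\Theta\ge d/2,\ p<P_{-i}\le p+2\tau\Theta\bigr).
\end{equation}
Chebyshev's inequality gives the first bound $d\le C\tau^{-1/3}$. In particular, $p+\tau d\le y''$.

For $z\le y'$, let $D(z)$ be the supremum of $d(i,p)$ over all firms and all support points $p\le z$. Put $D(z)=0$ if there are none. We claim that
\begin{equation}\label{withD}
F_i([p-t,p])\le C\bigl(t+\tau+\tau D(z)\bigr)\qquad\text{for all }p\le z.
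\end{equation}
Indeed, if the interval has positive mass, take its last support point and apply \eqref{atrival} at the next support point of a rival.

Now let $p\le z\le y'-2\sqrt\tau$ in \eqref{gap}. The event $\Theta>\tau^{-1/2}$ has probability at most $C\tau$. On its complement we condition on $\Theta$ and apply \eqref{withD} to each rival. This yields
\[
d\le C+C\,D(z+2\sqrt\tau)\Pr(\Theta\ge d/2).
\]
Either $C\Pr(\Theta\ge d/2)\le1/2$, or $d$ is bounded by a constant. Hence
\[
D(z)\le C+\tfrac12D(z+2\sqrt\tau).
\]
Iterate this $\lfloor(y'-y)/(2\sqrt\tau)\rfloor$ times and use $D(y')\le C\tau^{-1/3}$. We obtain $D(y)\le C$, and \eqref{withD} proves the lemma.
\end{proof}

\section{Equality of rents}
\begin{proof}[Proof of Lemma~\ref{layer}]
\emph{Step 1: linear growth.}
By (L1), $\Phi_i-M_i$ is bounded. By (L2), some $\mu_i$ has infinite mass. By (L3) and the definition of $A$, the measures of infinite mass are exactly those with $i\in A$. For such $i$,
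\[
w_i(u)=(|A|-1)M_i(u)-u+O(1),\qquad u\ge0.
\]
Since $w_i\ge0$, we have $|A|\ge2$ and $M_i(u)\ge\sigma u-O(1)$, where $\sigma=1/(|A|-1)$. At support points, $w_i=0$ gives $M_i(u)\le\sigma u+O(1)$. This extends to all $u\ge0$ by passing to the last support point at or below $u$, if there is one. Let $\nu_i$ be $\mu_i$ minus $\sigma$ times Lebesgue measure on $[0,\infty)$. We have shown that the signed measures $\nu_i$, $i\in A$, have bounded distribution functions.

\emph{Step 2: integrability.}
Let $\alpha,\beta$ be signed measures on $[0,\infty)$ whose variation on unit intervals is bounded. Write $(H\alpha)(u)=\int H(u-v)\,d\alpha(v)$. Since $H(t)+H(-t)=1$,
\begin{equation}\label{flux}
\int_{[0,y]}H\beta\,d\alpha+\int_{[0,y]}H\alpha\,d\beta=\alpha([0,y])\,\beta([0,y])+R(y),
\end{equation}
where
\[
R(y)=\iint_{u\le y<v}H(u-v)\,\bigl[d\alpha(u)\,d\beta(v)+d\beta(u)\,d\alpha(v)\bigr].
\]
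Summing over unit squares gives $|R(y)|\le C\sum_{s,t\ge0}\Pr(\theta>s+t)$, where $s$ and $t$ are integers. This sum is finite by (A2).

For $i\in A$ and $u\ge0$, write $w_i=\sum_{j\in A\setminus\{i\}}H\nu_j+\zeta_i$, where
\[
\zeta_i(u)=a_i+\E(\theta-u)_++\sum_{l\notin A}\Phi_l(u).
\]
The function $\zeta_i$ is continuous and of bounded variation on $[0,\infty)$. Integration by parts shows that $\int_{[0,y]}\zeta_i\,d\nu_i$ is bounded in $y$. Applying \eqref{flux} to each pair $\nu_i,\nu_j$, we find that $\sum_{i\in A}\int_{[0,y]}w_i\,d\nu_i$ is bounded. By (L2),
\[
0=\sum_{i\in A}\int_{[0,y]}w_i\,d\mu_i=\sigma\sum_{i\in A}\int_0^yw_i(u)\,du+O(1).
\]
Each $w_i$ is nonnegative, so each is integrable on $[0,\infty)$.

\emph{Step 3: decay of a smoothed difference.}
Fix $i,j\in A$. Put $\Delta=a_i-a_j$, $\nu=\mu_i-\mu_j$ and $g=M_i-M_j-\Delta$. The function $g$ is bounded and equals $-\Delta$ on $(-\infty,0)$. Let
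\[
g_\omega(y)=\int g(y-t)f_\omega(t)\,dt.
\]
Each $g_\omega$ is uniformly continuous, is bounded by $\sup|g|$, and tends to $-\Delta$ at $-\infty$. Write $\eps=\eps_1$. By (A1),
\[
w_j(u)-w_i(u)=\E g(u+\theta)=\E g_\omega(u+\eps).
\]
Consequently,
\begin{align*}
\E\int_0^Lg_\omega(y)^2\,dy&=\E\int_0^Lg_\omega(y)\,g(y-\eps)\,dy
=\E\int_{-\eps}^{L-\eps}g_\omega(u+\eps)\,g(u)\,du\\
&=\int_0^L(w_j-w_i)\,g\,du+O(\E|\eps|).
\end{align*}
By Step 2, this is bounded in $L$. Thus $g_\omega$ is square integrable on $[0,\infty)$ for almost every $\omega$. By uniform continuity, $g_\omega(y)\to0$ as $y\to+\infty$.

\emph{Step 4: each firm tries the other's prices.}
By (L2), the measure $(w_j-w_i)\,d\nu=w_j\,d\mu_i+w_i\,d\mu_j$ is nonnegative. For $L\ge1$, let $\chi$ equal $1$ on $(-\infty,L]$, equal $0$ on $[2L,\infty)$, and be linear in between. Then
\begin{align}
0\le\int\chi\,(w_j-w_i)\,d\nu
={}&\E\int\chi(u+\eps)\,g_\omega(u+\eps)\,d\nu(u)\notag\\
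&+\E\int\bigl[\chi(u)-\chi(u+\eps)\bigr]g_\omega(u+\eps)\,d\nu(u).\label{split}
\end{align}
These integrals converge absolutely by (L1) and (A2). The measure $dg_\omega$ is the convolution of $\nu$ with $f_\omega$. So the first term on the right is
\[
\E\int\chi\,g_\omega\,dg_\omega=-\frac{\Delta^2}{2}+\frac1{2L}\E\int_L^{2L}g_\omega(y)^2\,dy,
\]
which tends to $-\Delta^2/2$ as $L\to\infty$.

In the second term, the bracket vanishes outside $[L-|\eps|,2L+|\eps|]$, and its absolute value is at most $\min\{1,|\eps|/L\}$. By (L1), the inner integral is at most
\[
C|\eps|\sup_{y\ge L-2|\eps|}|g_\omega(y)|
\]
in absolute value. Its expectation tends to $0$, by Step 3 and dominated convergence. Hence \eqref{split} gives $0\le-\Delta^2/2$, and $a_i=a_j$.
\end{proof}

\section{Remaining proofs}
\begin{proof}[Proof of Proposition~\ref{sufficiency}]
Fix $2\le k\le n$. Consider the auxiliary game in which firms $k+1,\dots,n$ are confined to $[1-\tau,1]$. Payoffs are continuous. Apply the fixed point theorem of Glicksberg (1952) to the best-response correspondence on pairs of mixed strategies, one for each group. This gives an equilibrium in which firms $1,\dots,k$ use a common strategy $F$. Let $\rho$ be their rent.

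Condition \eqref{eq} and Lemma~\ref{own} hold for these $k$ firms. Each support point of $F$ is also a support point of an unconfined rival, so \eqref{atrival} gives the conclusion of Lemma~\ref{mass} for $F$. Let $\bar p$ be the highest support point of $F$. By \eqref{above}, $V_1(\bar p)\le C\tau$. Hence $\rho$ and $1-\bar p$ are $O(\tau)$. Every weak limit of $F$ therefore satisfies \eqref{limit}, and the argument following \eqref{limit} shows that $F\to G_k$. This settles the case $k=n$. From now on, let $k<n$.

\emph{Step 1: bounds on the rent.}
Put $\bar r=\limsup_{\tau\to0}\rho/(m\tau)$ and $s=(1-\bar p)/\tau$. Note that
\[
q_1(\bar p)=V_1(\bar p)\ge\frac{m\tau}{x}\Bigl(s+\frac{\rho}{m\tau}\Bigr),\qquad -V_1'(\bar p)\to\frac mx.
\]
For any taste distribution, \eqref{under}, \eqref{above} and the reverse Fatou lemma give
\begin{equation}\label{rstar}
\bar r\le r^*:=\E(1+\Theta)/\kappa,
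\end{equation}
where \eqref{underC} provides the dominating function. The number $r^*$ does not depend on $m$ or $x$.

Let $\ell=\log(k/(k-1))$. We claim that in cases (a) and (b),
\begin{equation}\label{small}
\bar r/\lambda<\ell.
\end{equation}
In case (a), let $T(y)=\Pr(P_j+\tau\eps_j>y\text{ for all }j\ne1)$. Then
\[
q_1(p)=\int_0^\infty e^{-u}T(p+\tau u)\,du,\qquad -\tau q_1'=T-q_1.
\]
For $u\ge0$ we have $T(\bar p+\tau u)\le T(\bar p)e^{-(k-1)u-(n-k)(u-s)_+}$. Hence
\[
q_1(\bar p)\le\eta(s)T(\bar p),\qquad\eta(s)=\frac{1-e^{-ks}}{k}+\frac{e^{-ks}}{n}\le\frac12.
\]
Condition \eqref{eq} implies $-q_1'(\bar p)\le-V_1'(\bar p)$. Combining these relations gives
\[
s+\frac{\rho}{m\tau}\le\frac{\eta(s)}{1-\eta(s)}+o(1).
\]
Since $\eta'=1-k\eta\le(1-\eta)^2$, the function $\eta/(1-\eta)-s$ is nonincreasing. Its value at $0$ is $1/(n-1)$. So $\bar r\le1/(n-1)\le1/k<\ell$, and \eqref{small} holds.

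In case (b), fix the rivals' prices. Firm 1's share $\xi$ at $\bar p$ is at most $1/k$. A price cut of $\tau\log(k+1)$ raises it to $(k+1)\xi/(1+k\xi)\ge(k+1)\xi/2$. Taking expectations and using \eqref{eq}, we obtain
\[
\frac{k-1}{2}\,q_1(\bar p)\le\frac{m\tau}{x}\log(k+1)+o(\tau).
\]
Thus $\bar r\le2\log(k+1)/(k-1)$. Since $(k-1)\ell\ge\log2$, \eqref{small} follows.

\emph{Step 2: a profitable deviation must be near $p_0$.}
A confined firm earns at least $m$. It therefore suffices to show that $q_n\le V$ on $(0,1-\tau]$ for all small $\tau$. Suppose instead that $q_n(p)>V(p)$ along a sequence $\tau\to0$, where $p=p(\tau)\le1-\tau$ and $p\to p^*$. Necessarily $p>p_0$.

If $p_0<p^*<1$, then $q_n(p)\to V(p^*)^{k/(k-1)}<V(p^*)$, a contradiction. If $p^*=1$, then \eqref{ratio} with $i=1$ and $j=n$ gives $q_n(p)=o(V(p)+\tau)$. This is again a contradiction, because $V(p)\ge c\tau$. So $p=p_0+\tau u$, with $u>0$ and $\tau u\to0$.

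\emph{Step 3: deviations near $p_0$.}
Let $\gamma=-V'(p_0)$. At a support point $z$ of $F$, the convexity of $V$ gives
\[
F(z)/2\le1-q_1(z)\le1-V(z)\le\gamma(z-p_0).
\]
Hence $M^\tau(v):=F(p_0+\tau v)/(\gamma\tau)\le2v_+$ for all $v$. Put $\Phi^\tau(v)=\E M^\tau(v+\theta)$.

A confined firm beats a price near $p_0$ with probability $O(\tau^2)$. Two given unconfined firms both beat $p_0+\tau v$ with probability $O(\tau^2(1+v^2))$. Apply the union bound to $q_1\le V_1$, and inclusion--exclusion to $q_n(p)>V(p)$. For $p_0+\tau v$ near $p_0$, we obtain
\begin{align*}
(k-1)\Phi^\tau(v)&\ge v-\frac{\rho}{(m+x)\tau}-O\bigl(\tau(1+v^2)\bigr),\\
k\Phi^\tau(u)&\le u+O\bigl(\tau(1+u^2)\bigr).
\end{align*}
At $v=u$ the errors are $o(1+u)$, so these inequalities force $u$ to stay bounded. Pass to a subsequence along which $u$ converges, $M^\tau\to M$ at continuity points, and $\rho/((m+x)\tau)\to b\le\bar r/\lambda$. With $\Phi(v)=\E M(v+\theta)$, we have
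\begin{equation}\label{entry}
(k-1)\Phi(v)\ge v-b\ \text{ for all }v,\qquad k\Phi(u)\le u\ \text{ for some }u\ge0.
\end{equation}

In cases (a) and (b), $H$ is the Laplace or the logistic distribution function. Both satisfy $H'\le H$, so $\Phi(u+\ell)\le e^\ell\Phi(u)$. Then
\[
u\ge k\Phi(u)\ge(k-1)\Phi(u+\ell)\ge u+\ell-b,
\]
which contradicts \eqref{small}.

In case (c), choose $K>0$ with $\E[2(2n+\theta)\mathbf 1_{\{\theta>K\}}]\le1$. Put $\delta=\Pr(\theta>2n+K)>0$ and $\lambda^*=r^*/\delta$. By \eqref{rstar}, $b<\delta\le1$. Then \eqref{entry} gives $\Phi(2n)\ge2$. Since $M(v)\le2v_+$, it follows that $M(2n+K)\ge1$, and hence $\Phi(0)\ge\delta$. But \eqref{entry} at $v=u$ gives $\Phi(0)\le\Phi(u)\le b<\delta$. This contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{unique}]
By Propositions~\ref{necessity} and~\ref{sufficiency}, we need only exclude a two-firm limit. Suppose that firms 1 and 2 hold sales in the limit and firm 3 does not. Along a subsequence, $\rho_1/(m\tau)$ and $\rho_2/(m\tau)$ have a common limit $r>0$, while $\rho_3=o(\tau)$. We show that
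\[
r\ge\tfrac32-\log2\qquad\text{and}\qquad r/\lambda\le1/\sqrt2.
\]
These imply $\lambda>1.14$, contrary to $\lambda\le9/8$.

\emph{Step 1: the highest prices.}
By Proposition~\ref{necessity}(b), $(1-P_3)/\tau\to0$ in probability. With \eqref{crude}, this gives $\Pr(P_j\ge1-\tau s)\le C\tau(1+s)$ for $j=1,2$ and $s\ge0$. Divide the law of $(1-P_j)/\tau$ by $m\tau/x$. Along a subsequence, it converges vaguely on $[0,\infty)$ to a measure $\beta_j$. For $\{i,j\}=\{1,2\}$, the function $xq_i(1-\tau s)/(m\tau)$ then converges locally uniformly to
\[
Q_i(s)=\int_s^\infty e^{s-y}T_i(y)\,dy,\qquad T_i(y)=(1-e^{-y})\int(1-e^{v-y})_+\,d\beta_j(v).
\]
By \eqref{eq}, $Q_i(s)\le s+r$. Equality holds at every limit of rescaled support points of $F_i$, and in particular on the support of $\beta_i$. We have $Q_i-Q_i'=T_i$. At a positive point of equality, $Q_i'=1$, and so
\begin{equation}\label{contact}
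T_i(s)=s+r-1.
\end{equation}

There is such a point. Indeed, the derivation of \eqref{neartop} needs only that rents are $O(\tau)$. The support point found there does not belong to firm 3, because \eqref{ratio} gives $q_3=o(\tau)$ at that price.

Let $s^*$ be the infimum of the positive points of equality of the two firms. We may suppose that it is the infimum for firm 1. By continuity, \eqref{contact} holds for $i=1$ at $s^*$. If $s^*=0$, it gives $r=1$. Otherwise $\beta_2$ has no mass in $(0,s^*)$, so $T_1(y)=\beta_2(\{0\})(1-e^{-y})^2$ on $[0,s^*]$. The function $s+r-Q_1(s)$ has an interior minimum at $s^*$. Its left second derivative there is $T_1'(s^*-)-1$, which must be nonnegative. Therefore
\[
s^*+r-1=T_1(s^*)=\frac{e^{s^*}-1}{2}\,T_1'(s^*-)\ge\frac{e^{s^*}-1}{2}.
\]
The minimum of $(1+e^s)/2-s$ is $3/2-\log2$. In both cases, $r\ge3/2-\log2$.

\emph{Step 2: an identity at the lowest prices.}
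Take the system (L1)--(L3) from the proof of Proposition~\ref{necessity}. Here $a_1=a_2=b:=r/\lambda>0$ and $a_3=0$. By Lemma~\ref{layer}, $A=\{1,2\}$. Thus $\mu_3$ has bounded support, and we denote its mass by $z$. Translate the variable $u$ so that $a_1=a_2=0$ and $a_3=-b$.

The density of $\theta$ is $e^{-|t|}/2$. Hence $\Phi_j$ is Lipschitz, $\Phi_j'\le\Phi_j$, and $M_j=\Phi_j-\Phi_j''$ in the sense of distributions. The functions $w_1$ and $w_2$ are Lipschitz and integrable at $+\infty$, so they tend to $0$. Thus $\Phi_j(u)-(u-z)\to0$ for $j=1,2$. It follows that the translates of $N_j(u):=M_j(u)-(u-z)$ tend to $0$ as distributions. Since $M_j$ is monotone, $N_j(u)\to0$ as $u\to\infty$.

In particular, the translates of $\mu_1$ and $\mu_2$ converge vaguely to Lebesgue measure. By (L1), $\Phi_1'(y)$ and $\Phi_2'(y)$ tend to $1$ as $y\to\infty$. For the same reason, the term $R(y)$ in \eqref{flux} for the pair $\mu_1,\mu_2$ tends to $\iint_{u\le0<v}e^{u-v}\,du\,dv=1$. The terms $R(y)$ involving $\mu_3$ tend to $0$, as does $\Phi_3'(y)$.

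Now add the three equations $\int_{(-\infty,y]}w_i\,d\mu_i=0$. By \eqref{flux} and integration by parts,
\begin{align*}
\int_{-\infty}^y\sum_iM_i\,du&=y\sum_iM_i(y)+bz-\sum_{i<j}M_i(y)M_j(y)-1+o(1)\\
&=(y-z)^2-N_1(y)N_2(y)+(y+b)z-1+o(1).
\end{align*}
Let $\Psi=\Phi_1+\Phi_2+\Phi_3$. Since $\Psi=\sum_iM_i+\Psi''$, we obtain
\begin{equation}\label{area}
\int_{-\infty}^y\Psi\,du=y^2-zy+z^2+bz+1+o(1).
\end{equation}

\emph{Step 3: a lower bound for the same integral.}
Let $\Lambda(u)=e^{u-1}$ for $u\le1$, and $\Lambda(u)=u$ for $u\ge1$. From $w_i\ge0$ and $\Phi_j'\le\Phi_j$ we obtain $\sum_{j\ne i}\Phi_j(u)\ge\Lambda(u-a_i)$. Adding all three inequalities gives the first bound below. Adding the first two and using $\Phi_3\le z$ gives the second:
\[
\Psi(u)\ge\Lambda(u)+\tfrac12\Lambda(u+b),\qquad\Psi(u)\ge2\Lambda(u)-z.
\]
Use the first bound for $u\le U:=2z+b$ and the second for $u>U$. Write $\Lambda(u)=u_++\psi(u)$. The function $\psi$ is nonnegative, has integral $1/2$, and is nonincreasing on $[0,\infty)$. So $2\psi(u)\ge\psi(u)+\psi(u+b)/2$ for $u>U$. For large $y$, the terms in $\psi$ therefore contribute at least $3/4$ to the integral. The remaining terms contribute
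\[
\frac{U^2}{2}+\frac{(U+b)^2}{4}+y^2-U^2-z(y-U)=y^2-zy+z^2+bz+\frac{b^2}{2}.
\]
Comparison with \eqref{area} gives $b^2/2+3/4\le1$. Hence $r/\lambda=b\le1/\sqrt2$.
\end{proof}

\end{document}
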